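\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Convergence Proof for\\
Communication-Efficient Adaptive Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedCAMS is a federated learning method that combines local SGD, compression
with error feedback, and an AMSGrad step at the server. Its known analysis
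follows momentum and compression through separate auxiliary sequences and
estimates each of them in expectation. In this paper, we give a short,
self-contained proof that merges the two into one backlog vector and treats the
server by a deterministic argument. We obtain the $\cO(1/\sqrt{TKm})$ rate of
Wang, Lin and Chen under their hypotheses. We also obtain their finite-time
bound, with no loss in any constant, whenever $\beta_2\ge2/3$, $\eta_l\le1$ and
$\eta\ge\sqrt\epsilon$, and for all parameter values once $\eta_l$ is small.
Some such restriction is unavoidable: counterexamples show that the bound
becomes false if any one of the three conditions is dropped.
\end{abstract}

\section{Introduction}

In federated learning, $m$ clients train a common model by taking $K$ local
steps between rounds of communication with a server \citep{mcmahan}. Two common
refinements are to compress the messages and to let the server use an adaptive
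optimizer. FedCAMS \citep{wang} does both. Its main theorem bounds the squared
gradient norm after $T$ rounds with full participation, and gives the rate
$\cO(1/\sqrt{TKm})$ for smooth nonconvex objectives.

The original proof builds a Lyapunov sequence in two stages, from a virtual
uncompressed momentum and a moving average of compression errors. It expands
the objective into four terms and controls them with seven supporting lemmas,
one of which is imported from \citet{reddi21}. Much of this can be avoided.
Momentum and error feedback have the same effect, which is to postpone part of
each update, and only the total amount postponed matters. Our contributions are
the following.

\begin{itemize}
\item We prove a convergence bound for FedCAMS (Theorem~\ref{thm:main}) from one
descent inequality and three short lemmas, using no outside results. The virtual
momentum, the averaged errors and their moment estimates disappear. Changes of
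the preconditioner are paid for by the Lipschitz continuity of the objective, so
they never enter a quadratic term. The only probabilistic estimate concerns a
single round of uncompressed local SGD.
\item We deduce the published bound and rate (Corollaries~\ref{cor:pub}
and~\ref{cor:rate}). Our error terms are linear in the momentum and compression
constants, where the published ones are quadratic.
\item We show that the published bound needs side conditions that its statement
omits (Proposition~\ref{prop:counter}). Without them, even the uncompressed
method with exact gradients can fail to converge.
\end{itemize}

\noindent\textbf{Notation:} Squares, roots, maxima and inequalities of vectors
are coordinatewise, and $\one$ is the all-ones vector. We write $\|\cdot\|$ for
the Euclidean and operator norms, $\|x\|_A^2=\langle x,Ax\rangle$, and
$[T]=\{1,\dots,T\}$.

\section{Related Work}

\noindent\textbf{SGD and Adaptive Gradient Methods:} AMSGrad is due to
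\citet{reddi18}. We use two familiar facts about its preconditioner. The
increments telescope, as in \citet{zhou} and \citet{chen}. Each increment is
also bounded by a multiple of the current input, as in the analyses of Adam-type
methods by \citet{zaheer} and \citet{reddi21}.

\smallskip\noindent\textbf{Federated Learning:} Our estimate for local SGD is a
variant of the drift bounds of \citet{scaffold} and \citet{reddi21}. Like
\citet{yang} and \citet{wang}, we absorb the second-order error into the
negative square produced by polarization.

\smallskip\noindent\textbf{Communication-Compressed Adaptive Methods:} Shifting
the iterate by the pending updates is the perturbed iterate method of
\citet{mania}. It was applied to error feedback by \citet{stich} and
\citet{karimireddy}, and a similar shift is standard for momentum \citep{chen}.
Our sequence $z_t$ equals the final Lyapunov sequence of \citet{wang}; we differ
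in how it is represented and estimated. The closest other analyses are those of
COMP-AMS \citep{compams}, which has no local steps, and Fed-EF-AMS \citep{lili}.
Both follow the same general scheme as \citet{wang}. The Fed-EF-AMS theorem uses
a different stabilizer and dissimilarity assumption, and its step size condition
keeps the second-moment estimate below $\epsilon$. For FedCAMS that condition
would make the preconditioner constant, and we do not impose it.

\section{Method}

The problem is to minimize $f=\frac1m\sum_{i=1}^mF_i$ over $\R^d$, starting from
a fixed point $x_1$. We write $f_0=f(x_1)$ and assume $f_*=\inf f>-\infty$.

\subsection{The FedCAMS Iteration}

We work in the setting of the main theorem of \citet{wang}, namely full
participation and max stabilization (their Option~1). The parameters are
$\eta,\eta_l,\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$. Initially
$\mb_0=v_0=e_1^i=0$ and $\hat v_0=\epsilon\one$. In round $t$, client $i$ sets
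$x_{t,0}^i=x_t$ and runs $x_{t,k+1}^i=x_{t,k}^i-\eta_lg_{t,k}^i$ for $0\le k<K$,
where $g_{t,k}^i$ is a stochastic gradient of $F_i$ at $x_{t,k}^i$. It then
applies a compressor $\cC$ with error feedback:
\[
\Delta_t^i=x_{t,K}^i-x_t,\qquad
\hat\Delta_t^i=\cC(\Delta_t^i+e_t^i),\qquad
e_{t+1}^i=\Delta_t^i+e_t^i-\hat\Delta_t^i .
\]
Let $\Delta_t,\hat\Delta_t,e_t$ be the averages of these vectors over the
clients. The server computes
\begin{align*}
\mb_t&=\beta_1\mb_{t-1}+(1-\beta_1)\hat\Delta_t, &
v_t&=\beta_2v_{t-1}+(1-\beta_2)\hat\Delta_t^2,\\
\hat v_t&=\max(\hat v_{t-1},v_t,\epsilon\one), &
x_{t+1}&=x_t+\eta A_t\mb_t,
\end{align*}
where $A_t=\operatorname{diag}(\hat v_t)^{-1/2}$. When $\cC$ is the identity,
the method is called FedAMS.

\subsection{Momentum and Error Feedback as One Backlog}

Put $b=\beta_1/(1-\beta_1)$ and define the \emph{backlog}
\[
r_t=e_t+b\,\mb_{t-1}.
\]
The update rules say that $e_t+\Delta_t=e_{t+1}+\hat\Delta_t$ and
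$b\,\mb_{t-1}+\hat\Delta_t=(1+b)\mb_t$. Adding them gives
$r_t+\Delta_t=e_{t+1}+(1+b)\mb_t$. Since $\beta_1(1+b)=b$, this can be read in
two ways:
\begin{align}
r_{t+1}&=r_t+\Delta_t-\mb_t,\label{eq:conserve}\\
r_{t+1}&=\beta_1(r_t+\Delta_t)+(1-\beta_1)e_{t+1}.\label{eq:contract}
\end{align}
By \eqref{eq:conserve} and $r_1=0$, the backlog is what the clients have computed
and the server has not yet applied. By \eqref{eq:contract}, it contracts. The
proof uses nothing else about momentum.

\section{Convergence Analysis}\label{sec:conv}

Our assumptions are those of \citet{wang}.

\begin{assumption}[Smoothness]\label{as:first}
Every $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded Gradient]
Every stochastic gradient has norm at most $G$.
\end{assumption}

\begin{assumption}[Bounded Variance]
Stochastic gradients are computed from fresh independent samples, are unbiased,
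and have variance at most $\sigma_l^2$. Moreover,
$\frac1m\sum_i\|\nabla F_i(x)-\nabla f(x)\|^2\le\sigma_g^2$ for all $x$.
\end{assumption}

In particular $\|\nabla f\|\le G$ everywhere, so $f$ is $G$-Lipschitz.

\begin{assumption}[Biased Compressor]\label{as:comp}
For some $q\in[0,1)$, we have $\|\cC(x)-x\|\le q\|x\|$ for all $x$.
\end{assumption}

\begin{assumption}[Compression Dissimilarity]\label{as:last}
For some $\gamma\ge0$, we have
$\|\cC(\Delta_t+e_t)-\hat\Delta_t\|\le\gamma\|\Delta_t\|$ in every round.
\end{assumption}

\subsection{Convergence Analysis for FedCAMS}

Throughout, $\alpha=\eta_lK$ and
\begin{align*}
c_1&=b+\frac q{1-q}, &
H&=\max\Big\{\sqrt\epsilon,\ \frac{1+q}{1-q}\,\alpha G\Big\},\\
c_2&=b+\frac{q+\gamma}{1-q}, &
B&=(1+2c_2)\eta L+2\sqrt{1-\beta_2}\,G .
\end{align*}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:first}--\ref{as:last} hold, and suppose that
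\begin{equation}\label{eq:step}
24\alpha^2L^2H\le\sqrt\epsilon,\qquad \alpha HB\le\epsilon .
\end{equation}
Then for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le
4H\Big[\frac{f_0-f_*}{\eta\eta_lKT}+\frac\psi T+\phi\Big],
\end{equation}
where
\[
\psi=\frac{c_1G^2d}{\sqrt\epsilon},\qquad
\phi=\frac{2\eta_l^2KL^2}{\sqrt\epsilon}(\sigma_l^2+K\sigma_g^2)
+\frac{B\eta_l}{2m\epsilon}\sigma_l^2 .
\]
\end{theorem}

\begin{remark}
The number $H$ bounds the entries of $\sqrt{\hat v_t}$, so $H/\sqrt\epsilon$
bounds the condition number of $A_t$. The first condition in \eqref{eq:step}
keeps the client drift small even after amplification by this factor.
\end{remark}

\subsection{Recovering the Published Bound}

Theorem~4.18 in the arXiv version of \citet{wang} involves the constants
\begin{gather*}
C_1=b+\frac{2q}{1-q^2},\qquad
C_2=b^2+\frac{4(q+\gamma)^2}{(1-q^2)^2},\qquad
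\kappa^2=\frac{4(1+q^2)^3}{(1-q^2)^2},\\
C_{\beta,q}=\sqrt{\beta_2\kappa^2K^2G^2+\epsilon},\qquad
B_0=(3+2C_2)\eta L+2\sqrt{2(1-\beta_2)}\,G,\\
\Psi=\frac{C_1G^2d}{\sqrt\epsilon}+\frac{2C_1^2\eta\eta_lKLG^2d}{\epsilon},
\qquad
\Phi=\frac{5\eta_l^2KL^2}{\sqrt{2\epsilon}}(\sigma_l^2+6K\sigma_g^2)
+\frac{B_0\eta_l}{2m\epsilon}\sigma_l^2 .
\end{gather*}
It asserts that the step size condition
\begin{equation}\label{eq:pubstep}
\eta_l\le\min\Big\{\frac1{8KL},\ \frac{\epsilon}{KC_{\beta,q}B_0}\Big\}
\end{equation}
implies
\begin{equation}\label{eq:pub}
\min_{t\in[T]}\E\|\nabla f(x_t)\|^2\le
4S\Big[\frac{f_0-f_*}{\eta\eta_lKT}+\frac\Psi T+\Phi\Big],
\qquad S=\sqrt{\beta_2\kappa^2\eta_l^2K^2G^2+\epsilon}.
\end{equation}

\begin{corollary}\label{cor:pub}
Let Assumptions~\ref{as:first}--\ref{as:last} and \eqref{eq:pubstep} hold. Then
\eqref{eq:main} and \eqref{eq:pub} both hold in each of the following cases:
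\begin{enumerate}
\item[(a)] $\beta_2\ge2/3$, $\eta_l\le1$ and $\eta\ge\sqrt\epsilon$;
\item[(b)] $\frac{1+q}{1-q}\eta_lKG\le\sqrt\epsilon$.
\end{enumerate}
\end{corollary}

\begin{remark}
The original statement has no such side conditions, but
Section~\ref{sec:counter} shows that it is false without them. The values used
for FedCAMS in the experiments of \citet{wang}, namely $\beta_2=0.99$,
$\eta_l=0.01$, $\eta=1$ and $\epsilon=10^{-3}$, satisfy (a). The convergence rate,
their Corollary~4.20, needs no side condition.
\end{remark}

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{as:first}--\ref{as:last} and \eqref{eq:pubstep} hold, with
$\eta=\Theta(\sqrt{Km})$, $\eta_l=\Theta(1/(K\sqrt T))$ and $T\ge Km$. Regarding
all other parameters as constants, we have
\[
\min_{t\in[T]}\E\|\nabla f(x_t)\|^2=\cO\Big(\frac1{\sqrt{TKm}}\Big).
\]
\end{corollary}

\section{Counterexamples}\label{sec:counter}

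This section explains the side conditions. It plays no part in the convergence
proof.

\begin{proposition}\label{prop:counter}
For each of the three conditions in Corollary~\ref{cor:pub}(a), there is an
instance that satisfies the other two, Assumptions~\ref{as:first}--\ref{as:last}
and \eqref{eq:pubstep}, and that violates \eqref{eq:pub}.
\end{proposition}

The instances, given in Appendix~\ref{app:counter}, have one client, exact
gradients and no momentum. When $\beta_2$ is small, compressed messages can make
$\hat v_t$ much larger than $S^2$, and progress is slower than \eqref{eq:pub}
allows. When either of the other conditions is dropped, the preconditioner can
turn client drift into ascent. Then $\|\nabla f(x_t)\|\ge1/4$ for all $t$ although
$\Psi=\Phi=0$, so no larger numerical factor in \eqref{eq:pub} would help.

These failures correspond to three steps of the original proof. It replaces
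$\hat v_t$ by a lower bound inside an inner product of unknown sign, it applies
Euclidean drift estimates in a weighted norm, and it uses $\eta_l\le1$
implicitly.

\section{Conclusions and Future Work}

Once momentum and compression error are counted together, the analysis of
FedCAMS reduces to a deterministic inequality for the server and a one-round
estimate for the clients. This gives the published rate, and the published
finite-time bound under side conditions none of which can be deleted. We have
not optimized the thresholds in those conditions. We have also not treated
partial participation, where the stale errors of inactive clients join the
backlog.

\begin{thebibliography}{99}

\bibitem[Chen et~al.(2019)]{chen}
X.~Chen, S.~Liu, R.~Sun, and M.~Hong. On the convergence of a class of Adam-type
algorithms for non-convex optimization. \emph{ICLR}, 2019.

\bibitem[Karimireddy et~al.(2019)]{karimireddy}
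S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi. Error feedback fixes
SignSGD and other gradient compression schemes. \emph{ICML}, 2019.

\bibitem[Karimireddy et~al.(2020)]{scaffold}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh.
SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML},
2020.

\bibitem[Li et~al.(2022)]{compams}
X.~Li, B.~Karimi, and P.~Li. On distributed adaptive optimization with gradient
compression. \emph{ICLR}, 2022. arXiv:2205.05632.

\bibitem[Li and Li(2022)]{lili}
X.~Li and P.~Li. Analysis of error feedback in federated non-convex optimization
with biased compression. arXiv:2211.14292, 2022.

\bibitem[Mania et~al.(2017)]{mania}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan.
Perturbed iterate analysis for asynchronous stochastic optimization.
\emph{SIAM Journal on Optimization}, 27(4), 2017.

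\bibitem[McMahan et~al.(2017)]{mcmahan}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas.
Communication-efficient learning of deep networks from decentralized data.
\emph{AISTATS}, 2017.

\bibitem[Reddi et~al.(2018)]{reddi18}
S.~J. Reddi, S.~Kale, and S.~Kumar. On the convergence of Adam and beyond.
\emph{ICLR}, 2018.

\bibitem[Reddi et~al.(2021)]{reddi21}
S.~J. Reddi, Z.~Charles, M.~Zaheer, Z.~Garrett, K.~Rush, J.~Kone\v{c}n\'y,
S.~Kumar, and H.~B. McMahan. Adaptive federated optimization. \emph{ICLR}, 2021.

\bibitem[Stich et~al.(2018)]{stich}
S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi. Sparsified SGD with memory.
\emph{NeurIPS}, 2018.

\bibitem[Wang et~al.(2022)]{wang}
Y.~Wang, L.~Lin, and J.~Chen. Communication-efficient adaptive federated
learning. \emph{ICML}, PMLR 162:22802--22838, 2022. arXiv:2205.02719.

\bibitem[Yang et~al.(2021)]{yang}
H.~Yang, M.~Fang, and J.~Liu. Achieving linear speedup with partial worker
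participation in non-IID federated learning. \emph{ICLR}, 2021.

\bibitem[Zaheer et~al.(2018)]{zaheer}
M.~Zaheer, S.~J. Reddi, D.~Sachan, S.~Kale, and S.~Kumar. Adaptive methods for
nonconvex optimization. \emph{NeurIPS}, 2018.

\bibitem[Zhou et~al.(2018)]{zhou}
D.~Zhou, J.~Chen, Y.~Cao, Y.~Tang, Z.~Yang, and Q.~Gu. On the convergence of
adaptive gradient methods for nonconvex optimization. arXiv:1808.05671, 2018.

\end{thebibliography}

\appendix

\section{Proofs in Section~\ref{sec:conv}}

\subsection{Proof of Theorem~\ref{thm:main}}

\textit{Notation and identities:} Sums over $t$ run over $[T]$. Let
$D_t=A_{t-1}-A_t$, a nonnegative diagonal matrix, and note that
$\|A_t\|\le\epsilon^{-1/2}$. Apply the backlog with the old and with the new
preconditioner:
\[
z_t=x_t+\eta A_{t-1}r_t,\qquad y_t=x_t+\eta A_tr_t .
\]
Then $z_1=x_1$ and $y_t=z_t-\eta D_tr_t$. By \eqref{eq:conserve},
\[
z_{t+1}=x_t+\eta A_t(\mb_t+r_{t+1})=y_t+\eta A_t\Delta_t .
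\]

\noindent\textbf{Bounding one round:} Use the Lipschitz continuity of $f$ from
$z_t$ to $y_t$, and its smoothness from $y_t$ to $z_{t+1}$:
\[
\frac{f(z_{t+1})-f(z_t)}\eta\le
G\|D_t\|\|r_t\|+\langle\nabla f(y_t),A_t\Delta_t\rangle
+\frac{\eta L}{2\epsilon}\|\Delta_t\|^2 .
\]
In the inner product, replacing $y_t$ by $x_t$ costs at most
$\frac{\eta L}\epsilon\|r_t\|\|\Delta_t\|$. Replacing $A_t$ by $A_{t-1}$ then
costs at most $G\|D_t\|\|\Delta_t\|$. Hence
\begin{align*}
\frac{f(z_{t+1})-f(z_t)}\eta\le{}&
\langle\nabla f(x_t),A_{t-1}\Delta_t\rangle
+\frac{\eta L}{2\epsilon}\big(\|\Delta_t\|^2+2\|r_t\|\|\Delta_t\|\big)\\
&+G\|D_t\|\big(\|r_t\|+\|\Delta_t\|\big).
\end{align*}

\noindent\textbf{Summing over rounds:} Lemma~\ref{lm:backlog} and Cauchy--Schwarz
give $\sum_t\|r_t\|\|\Delta_t\|\le c_2\sum_t\|\Delta_t\|^2$, and
Lemma~\ref{lm:precond} bounds the sum of the last term. So on every sample path,
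\[
\frac{f_*-f_0}\eta\le
\sum_t\Big[\langle\nabla f(x_t),A_{t-1}\Delta_t\rangle
+\frac B{2\epsilon}\|\Delta_t\|^2\Big]+\frac32\alpha\psi .
\]
Taking expectations and applying Lemma~\ref{lm:local} to each bracket, we get
\[
\frac{3\alpha}{8H}\sum_t\E\|\nabla f(x_t)\|^2\le
\frac{f_0-f_*}\eta+\frac32\alpha(\psi+T\phi).
\]
Multiplying by $8H/(3\alpha T)$ proves \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:pub}}

Since $\frac1{1-q}\le\frac2{1-q^2}$ and $2s\le1+s^2$, we have $c_1\le C_1$ and
$1+2c_2\le3+C_2$. Therefore $B\le B_0$, $\psi\le\Psi$ and $\phi\le\Phi$. It
remains to check $H\le S$ and \eqref{eq:step}, given that $\alpha L\le1/8$ and
$\alpha C_{\beta,q}B_0\le\epsilon$.

In case (b), $H=\sqrt\epsilon\le\min\{S,C_{\beta,q}\}$, and both follow at once.
In case (a), apply Cauchy--Schwarz, and then AM--GM to the three numbers
$2,\,1+2q^2,\,1+2q^2$:
\[
(1+q)^4\le\tfrac94(1+2q^2)^2\le\tfrac83(1+q^2)^3 .
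\]
This says that $(\frac{1+q}{1-q})^2\le\frac23\kappa^2$. Thus $\beta_2\ge2/3$
gives $H\le S$, and $\eta_l\le1$ gives $S\le C_{\beta,q}$. It follows that
$\alpha HB\le\alpha HB_0\le\epsilon$. Finally, $B_0\ge3\eta L$ gives
$24\alpha^2L^2H\le3\alpha LH\le\epsilon/\eta\le\sqrt\epsilon$. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

In case (b) of Corollary~\ref{cor:pub}, the bound \eqref{eq:main} holds with
$H=\sqrt\epsilon$. Its right side is $\cO(1/\sqrt{TKm}+1/T)$, and
$T\ge\sqrt{TKm}$. If (b) fails, then $\alpha=\Theta(T^{-1/2})$ forces
$\sqrt{TKm}\le T=\cO(1)$, and $\|\nabla f\|\le G$ suffices. \qed

\section{Supporting Lemmas}

Assumptions~\ref{as:first}--\ref{as:last} are in force, and
$R=\frac q{1-q}\alpha G$. The first two lemmas hold on every sample path.

\begin{lemma}\label{lm:backlog}
We have $\|e_t\|\le R$ and $\|r_t\|\le c_1\alpha G$ for all $t$, and
$\sum_t\|r_t\|^2\le c_2^2\sum_t\|\Delta_t\|^2$.
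\end{lemma}

\begin{proof}
Bounded gradients give $\|\Delta_t^i\|\le\alpha G$, and so
$\|\Delta_t\|\le\alpha G$. Assumptions~\ref{as:comp} and~\ref{as:last} and
identity \eqref{eq:contract} give
\begin{align*}
\|e_{t+1}^i\|&\le q\|e_t^i\|+q\alpha G,\\
\|e_{t+1}\|&\le q\|e_t\|+(q+\gamma)\|\Delta_t\|,\\
\|r_{t+1}\|&\le\beta_1\|r_t\|+\beta_1\|\Delta_t\|+(1-\beta_1)\|e_{t+1}\|.
\end{align*}
For the second line, add and subtract $\cC(\Delta_t+e_t)$ in
$e_{t+1}=\Delta_t+e_t-\hat\Delta_t$. If nonnegative numbers satisfy $a_1=0$ and
$a_{t+1}\le\lambda a_t+s_t$ with $0\le\lambda<1$, the triangle inequality in
$\ell_p$ gives
\[
(1-\lambda)\|(a_t)_{t\le T+1}\|_p\le\|(s_t)_{t\le T}\|_p .
\]
Apply this with $p=\infty$ to the first and third lines to get the uniform
bounds. Apply it with $p=2$ to the second and third lines to get the last claim.
\end{proof}

\begin{lemma}\label{lm:precond}
We have $A_t\succeq H^{-1}I$ for all $t\ge0$, and
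\[
\sum_t\|D_t\|\big(\|r_t\|+\|\Delta_t\|\big)\le
\frac{3c_1\alpha Gd}{2\sqrt\epsilon}
+\frac{\sqrt{1-\beta_2}}\epsilon\sum_t\|\Delta_t\|^2 .
\]
\end{lemma}

\begin{proof}
Since $\hat\Delta_t=\Delta_t+e_t-e_{t+1}$, we have
$\|\hat\Delta_t\|\le\|\Delta_t\|+2R\le H$. Hence $\hat v_t\le H^2\one$, which is
the first claim.

Next, $\hat v_{t-1}\le\hat v_t\le\hat v_{t-1}+(1-\beta_2)\hat\Delta_t^2$. For
$v\ge\epsilon$, the derivative of $s\mapsto(v+s^2)^{-1/2}$ has modulus
$\frac{|s|}{v+s^2}\cdot\frac1{\sqrt{v+s^2}}\le\frac1{2\epsilon}$. Therefore
$\|D_t\|\le\frac{\sqrt{1-\beta_2}}{2\epsilon}(\|\Delta_t\|+2R)$. As
$(s+2R)(s-R/2)\le2s^2$ for all real $s$, this yields
\[
\|D_t\|\big(\|\Delta_t\|-R/2\big)\le
\frac{\sqrt{1-\beta_2}}\epsilon\|\Delta_t\|^2,
\]
the case $\|\Delta_t\|<R/2$ being trivial. What remains is
$\sum_t\|D_t\|(\|r_t\|+R/2)$. Here $\|r_t\|+R/2\le\frac32c_1\alpha G$ and
$\sum_t\|D_t\|\le\sum_t\operatorname{tr}D_t\le\operatorname{tr}A_0
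=d/\sqrt\epsilon$.
\end{proof}

\begin{lemma}\label{lm:local}
Let $\E_t$ denote expectation given the history before round $t$. Under
\eqref{eq:step},
\[
\frac1\alpha\,\E_t\Big[\langle\nabla f(x_t),A_{t-1}\Delta_t\rangle
+\frac B{2\epsilon}\|\Delta_t\|^2\Big]
\le-\frac3{8H}\|\nabla f(x_t)\|^2+\frac32\phi .
\]
\end{lemma}

\begin{proof}
The history determines $x=x_t$, $h=\nabla f(x)$ and $A=A_{t-1}$. Dropping the
index $t$, define the drift and the noise by
\[
u_k^i=\nabla F_i(x_k^i)-\nabla F_i(x),\qquad n_k^i=g_k^i-\nabla F_i(x_k^i).
\]
Let $u$ and $n$ be their averages over the $mK$ pairs $(k,i)$, so that
$\Delta_t=-\alpha(h+u+n)$. In lexicographic order the $n_k^i$ are martingale
differences. Hence $\E_tn=0$ and $\E_t\|n\|^2\le\sigma_l^2/(mK)$.

To bound the drift, put $\sigma^2=\sigma_g^2+\sigma_l^2/K$ and measure families
$(w^i)_{i\in[m]}$ in the norm $(\frac1m\sum_i\E_t\|w^i\|^2)^{1/2}$. Let $\delta$
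be the largest norm, over $k<K$, of
\[
x-x_k^i=\eta_l\Big(k\nabla F_i(x)+\sum_{j<k}n_j^i\Big)+\eta_l\sum_{j<k}u_j^i .
\]
By orthogonality, the first term has norm at most
$\alpha(\|h\|^2+\sigma^2)^{1/2}$. The second has norm at most $\alpha L\delta$,
and $\alpha L\le1/4$ by \eqref{eq:step}. So
$\delta\le\frac43\alpha(\|h\|^2+\sigma^2)^{1/2}$, and by Jensen's inequality
\[
\E_t\|u\|^2\le L^2\delta^2\le2\alpha^2L^2(\|h\|^2+\sigma^2).
\]

Now put $\theta=\alpha B/(2\epsilon)$. By \eqref{eq:step} and
Lemma~\ref{lm:precond}, $2\theta I\preceq A$. We use this together with
$2\langle u,n\rangle\le2\|u\|^2+\frac12\|n\|^2$. The left side of the claim equals
\begin{align*}
&\E_t\big[-\langle h,A(h+u)\rangle+\theta\|h+u\|^2
+2\theta\langle u,n\rangle+\theta\|n\|^2\big]\\
&\quad\le\E_t\big[-\langle h,A(h+u)\rangle+\tfrac12\|h+u\|_A^2
+\|u\|_A^2+\tfrac32\theta\|n\|^2\big]\\
&\quad=-\tfrac12\|h\|_A^2+\tfrac32\E_t\big[\|u\|_A^2+\theta\|n\|^2\big]\\
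&\quad\le-\Big(\frac1{2H}-\frac{3\alpha^2L^2}{\sqrt\epsilon}\Big)\|h\|^2
+\frac32\Big(\frac{2\alpha^2L^2\sigma^2}{\sqrt\epsilon}
+\frac{\theta\sigma_l^2}{mK}\Big).
\end{align*}
In the last line, the first parenthesis is at least $3/(8H)$ by \eqref{eq:step},
and the second equals $\phi$.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Take $m=1$, exact gradients, $\beta_1=0$ and $x_1=0$. Then
$\gamma=\sigma_l=\sigma_g=0$, and so $\Phi=0$.

\medskip\noindent\textbf{Dropping $\beta_2\ge2/3$:} Let $d=169$, and let $\cC$
keep one coordinate of largest magnitude, so that $q^2=1-1/d$. Set
\[
\beta_2=0,\qquad K=\eta_l=G=1,\qquad\epsilon=9,\qquad\eta=3 .
\]
Then $S=C_{\beta,q}=3$. Since $2\sqrt2<3$, we can fix $L>0$, independent of $T$,
so that \eqref{eq:pubstep} holds. Let $f(x)=\chi(\langle\one,x\rangle/13)$, where
$\chi'$ equals $-1$ up to the point $3T/13$, then rises with slope $L$ until it
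reaches $0$, and stays there. Thus $f_0-f_*=3T/13+1/(2L)$.

Since $\mb_t=\hat\Delta_t$ and $\hat v_t\ge\hat\Delta_t^2$, each round moves one
coordinate by at most $3$. Hence $\|\nabla f(x_t)\|=1$ for all $t\le T$. The
right side of \eqref{eq:pub} tends to $12/13$ as $T\to\infty$, so \eqref{eq:pub}
fails for large $T$.

\medskip\noindent\textbf{An objective with constant local updates:} For the other
two conditions, take $\cC$ to be the identity, so that $q=0$ and $\Psi=0$. Let
$K=3$ and $\eta_l=1$. For small $a>0$, define
\[
\omega(\tau)=\tau+a\sin2\pi\tau,\qquad
M(s)=\omega\big(\omega^{-1}(s)+\tfrac13\big),\qquad
p(s)=M(s)-s-\tfrac13 .
\]
Then $M(M(M(s)))=s+1$, and $p$ is smooth and $1$-periodic. Fix $a$ so small that
$|p|,|p'|\le1/48$. The substitution $s=\omega(\tau)$ shows that the mean of $p$ is
\[
\mu=\int_0^1a\big[\sin(2\pi\tau+\tfrac{2\pi}3)-\sin2\pi\tau\big]
(1+2\pi a\cos2\pi\tau)\,d\tau=\tfrac{\sqrt3}2\pi a^2>0 .
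\]
In dimension $d=N^2+1$, put
\[
\nu=\tfrac1{\sqrt2}\big(1,-N^{-1},\dots,-N^{-1}\big),\qquad
w=\sqrt2\big(1+N^{-1},N^{-2},\dots,N^{-2}\big),\qquad
\epsilon=N^{-4}.
\]
Then $\|\nu\|=\langle w,\nu\rangle=1$. Fix $N$ so large that
\begin{equation}\label{eq:uphill}
\langle w/3+\mu\nu,\one\rangle
=\tfrac{\sqrt2}3(2+N^{-1})-\tfrac\mu{\sqrt2}(N-1)<0 .
\end{equation}
Define
\[
F(x)=-\tfrac13\langle w,x\rangle-\int_0^{\langle\nu,x\rangle}p(s)\,ds,
\qquad G=\sup_x\|\nabla F(x)\|<\infty .
\]
Everywhere, $\|\nabla F\|\ge-\langle\nabla F,\nu\rangle\ge1/3-1/48>1/4$.

A local step on $F$ adds $w/3+p(s)\nu$ to $x$, where $s=\langle\nu,x\rangle$, and
so it sends $s$ to $M(s)$. Three steps increase $s$ by exactly $1$. The three
values of $p$ therefore sum to zero, and $\Delta_t=w$ in every round.
Consequently $\hat v_t\to w^2$ and $x_{t+1}-x_t\to\eta\one$, for any $\eta>0$ and
$\beta_2<1$. The function $F(x)+\langle w/3+\mu\nu,x\rangle$ is bounded, so
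\eqref{eq:uphill} gives $F(x_t)\to+\infty$.

Local iterates stay within distance $3G$ of $x_t$. Thus $F$ exceeds some number
$\ell$ at all global and local iterates. Choose a smooth $\chi$ that is bounded
below and satisfies $\chi(s)=s$ for $s\ge\ell$, $0\le\chi'\le1$ and
$|\chi''|\le1/(48G^2)$. Then $f=\chi\circ F$ is bounded below, has gradients
bounded by $G$, is smooth with $L=1/24$, and produces the same iterates. Hence
$\|\nabla f(x_t)\|\ge1/4$ for all $t$, while the right side of \eqref{eq:pub}
tends to zero.

It remains to satisfy \eqref{eq:pubstep}. We already have $\alpha L=1/8$, so we
need $\alpha C_{\beta,q}B_0\le\epsilon$. Here $\alpha=3$,
$C_{\beta,q}\le\sqrt{36G^2+\epsilon}$ and $B_0=\eta/8+2\sqrt{2(1-\beta_2)}\,G$,
and neither $G$ nor $\epsilon$ depends on $\eta$ or $\beta_2$.

\medskip\noindent\textbf{Dropping $\eta\ge\sqrt\epsilon$:} Take $\eta$ and
$1-\beta_2$ sufficiently small.

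\medskip\noindent\textbf{Dropping $\eta_l\le1$:} Take $\eta=\sqrt\epsilon$, and
take $\beta_2\ge2/3$ so close to $1$ that $\alpha B_0<\sqrt\epsilon$. Replace
$(f,L,G,\eta_l)$ by $(\lambda f,\lambda L,\lambda G,1/\lambda)$. The iterates,
$\alpha L$ and $\alpha B_0$ do not change, and both sides of \eqref{eq:pub} are
multiplied by $\lambda^2$. As $\lambda\to0$ we have
$C_{\beta,q}\to\sqrt\epsilon$, so \eqref{eq:pubstep} holds for small
$\lambda>0$. \qed

\end{document}
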